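# The Coverage–Size Trade-off of Conformal Prediction under Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constants, the optimal trade-off between coverage and size for prediction sets built from one trajectory of a Markov chain. Coverage needs neither mixing nor stationarity. From $n$ samples, an explicit method with informative sets has coverage gap $e^{-c\sqrt n}$ on all reversible chains with a warm start, and $e^{-cn^{1/3}}$ on all lazy chains with any start. Both exponents are optimal. More generally, suppose that a gap $e^{-\ell}\le 1/(n\,t_{\rm mix})$ is required on all reversible chains started within Rényi divergence $H$ of equilibrium. Then the smallest possible size error on chains with mixing time $t_{\rm mix}$ is of order
$$\sqrt{t_{\rm mix}\,\ell^{3/2}(\ell+H)^{1/2}/n}.$$
We obtain the corresponding rates for non-reversible chains and hidden Markov models. The lower bounds hold for every prediction method, and our method does not need to know $t_{\rm mix}$.

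## 1 Introduction

Conformal Prediction (CP) turns a fitted model into a set predictor with a finite-sample guarantee (Vovk et al., 2005). With $n$ exchangeable calibration samples and no ties, its set $C_n$ satisfies
$$1-\alpha\le \mathbb P[Y_{n+1}\in C_n(X_{n+1})]\le 1-\alpha+\tfrac1{n+1}.\tag{1}$$
In control, simulation and forecasting, the samples often form a single trajectory of a Markov chain, and (1) fails.

Zheng and Proutiere (2024) bounded the resulting coverage gap by $\sqrt{t_{\rm mix}\ln (n)/n}$. Thinning the data reduces it to $t_{\rm mix}/n$, up to logarithms. These bounds say nothing when the trajectory is shorter than the mixing time. Their paper closes with two problems, which we address. *(a) What can be guaranteed when the chain mixes slowly? (b) What trade-off between coverage and size must every method obey?*

**Contributions.**

1. We introduce *noise-shaped CP*. It has stretched-exponentially small coverage gap at the fixed time $n+1$, on classes of non-stationary chains whose mixing times may be infinite. In particular, it restores (1) on these classes.
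2. We bound the size of its sets. The bound adapts to the unknown mixing time on a general state space. A second tuning satisfies an oracle inequality without any mixing.
3. We prove lower bounds for all methods. They match the first size bound simultaneously in the sample size, the gap, the mixing time and the parameter of the class.

## 2 Related Work

Oliveira et al. (2024) and Zheng and Proutiere (2024) analyze split CP under mixing. Barber and Pananjady (2025) sharpen the coverage loss to $\min_j\{j/(n+1)+2\beta(j)\}$ for stationary $\beta$-mixing data. Zhai et al. (2026) use functional dependence in place of mixing. These results all require dependence to decay within the sample. For stationary reversible chains without mixing, Chikina et al. (2017) show that an endpoint of the trajectory is an $\alpha$-outlier with probability at most $\sqrt{2\alpha}$. The order $\sqrt\alpha$ can occur, so split CP itself cannot solve (a).

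Adaptive Conformal Inference (ACI; Gibbs and Candès, 2021) and its control-theoretic extensions (Angelopoulos et al., 2023) control *time-averaged* coverage on arbitrary sequences. Gui et al. (2026) and Liang et al. (2026) determine what that guarantee costs on i.i.d. data. We study coverage at one prescribed time, where the rates and the obstruction are different.

Several tools are borrowed. Our filter with lags at squares is due to Güntürk (2003), who used it for one-bit quantization. Averaging an online rule over starting times appears, for stationary chains, in Han et al. (2023). Lemma A.3 is a quantitative discrete-time version of ideas of Stein (1970) and Liskevich and Perelmuter (1995), of Ornstein and Sucheston (1970), and of Dmitriev and Dynkin (1946). The last step of the lower bound is in the spirit of Bode's sensitivity integral and of the polynomial estimates of Borwein et al. (1999).

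## 3 Preliminaries

### 3.1 Markovian data

Let $Z_t=(X_t,Y_t)$, $1\le t\le n+1$, be a homogeneous Markov chain on a standard Borel space $\mathcal Z$, with kernel $P$ and $Z_1\sim\nu$. If $\pi$ is stationary, $t_{\rm mix}$ is the least $t\ge1$ with $\sup_z\|P^t(z,\cdot)-\pi\|_{TV}\le1/4$. At time $t$ this distance is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$ (Levin and Peres, 2017).

Some restriction is needed, since a chain containing a deterministic clock can do anything at time $n+1$. Fix $\delta\in(0,1/2]$. We study three classes, none of which bounds the mixing time.

- **Reversible chains, $\mathcal R_H$.** $P$ is reversible with respect to a probability $\pi$, and $\ln\int(d\nu/d\pi)^2d\pi\le H$.
- **Uniformly aperiodic chains, $\mathcal A$.** $\|P(z,\cdot)-P^2(z,\cdot)\|_{TV}\le1-\delta$ for all $z$. The law $\nu$ is arbitrary, and no stationary law need exist.
- **Hidden Markov models, $\mathcal A_k$.** These are the chains in $\mathcal A$ for which $z\mapsto P(z,\cdot)$ takes at most $k$ values.

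**Examples.** A finite reversible chain started at $z$ has $H=\ln(1/\pi(z))$. The lazy walk on a cycle of length $w$ thus has $H=\ln w$, whereas $t_{\rm mix}\asymp w^2$. Glauber dynamics on $d$ spins with energy $O(d)$ has $H=O(d)$, even if $t_{\rm mix}$ is exponential. Every chain with holding probability at least $\delta$ lies in $\mathcal A$. So does, for some $\delta$, a system $Z_{t+1}=Z_t+b(Z_t)+N(0,I)$ with bounded $b$.

### 3.2 Coverage gap and size error

Fix $\alpha\in(0,1)$ and a score $s:\mathcal Z\to\mathbb R$. A *method* is any measurable, possibly randomized, map from $(Z_1,\dots,Z_n)$ to a set $\hat C\subset\mathcal Z$. It predicts $\{y:(X_{n+1},y)\in\hat C\}$. Its *coverage gap* is
$$|\mathbb P[Z_{n+1}\notin\hat C]-\alpha|.$$

Suppose that $s$ has a continuous distribution function $F$ under $\pi$, and let $F(q_\alpha)=1-\alpha$. The oracle set is $C^\star=\{s\le q_\alpha\}$, and the *size error* is
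$$\big(\mathbb E[\pi(\hat C\,\Delta\, C^\star)^2]\big)^{1/2}.$$
For $\hat C=\{s\le\hat q\}$, this is the root mean square of $F(\hat q)-F(q_\alpha)$. For residual scores with density bounded below near $q_\alpha$, it controls the error in interval length.

### 3.3 Notation

The target gap is $\gamma=e^{-\ell}$. Each class $\mathcal M$ has a complexity $\Lambda$:

| $\mathcal M$ | $\Lambda$ |
|---|---|
| $\mathcal R_H$, with $1\le H\le c_0n$ | $\ell^{3/2}(\ell+H)^{1/2}$ |
| $\mathcal A$ | $\ell^{3/2}n^{1/2}$ |
| $\mathcal A_k$ | $k\ell^2$ |

All constants depend only on $\alpha$ and $\delta$, and $\bar\alpha=\min(\alpha,1-\alpha)$. Throughout,
$$n\ge2,\qquad\gamma\le1/n,\qquad \Lambda\le c_0n,$$
where $c_0>0$ is a small constant chosen last. Then $\Lambda\ge\ell^2\ge\ln^2n$, so $n$ and $\ell$ may be assumed large.

## 4 Noise-Shaped Conformal Prediction

Let $c_1$ be the small constant fixed in Appendix A.2, and set
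$$r=\lceil\ell\rceil,\quad \kappa=\lfloor c_1n/\Lambda\rfloor,\quad a=100\ell/n,\quad m=\lfloor n/4\rfloor,\quad M=\lfloor n/8\rfloor .$$
Choose a step size $\lambda\in[32/(\bar\alpha\kappa),1]$. For $0\le j\le r$, define lags and weights
$$u_j=1+\kappa j^2,\qquad d_j=\prod_{0\le i\le r,\ i\ne j}\frac{u_i}{u_i-u_j}.$$

**The method.**

1. Independently of the data, draw $U\in\{0,\dots,M\}$ with $\mathbb P[U=u]\propto(1-a)^u$. Put $T=n+1-2U$.
2. Use $Z_{T-m},\dots,Z_{T-1}$ as a calibration block. For $0<\beta<1$, let $\hat q(\beta)$ be its $\lceil m(1-\beta)\rceil$-th smallest score. Put $\hat q(\beta)=+\infty$ for $\beta\le0$ and $\hat q(\beta)=-\infty$ for $\beta\ge1$.
3. With $W_t=0$ for $t<0$, iterate for $t\ge0$:
$$\alpha_t=\alpha-\lambda W_{t-1},\qquad e_t=\mathbf 1\{s(Z_{T+2t})>\hat q(\alpha_t)\},\qquad W_t=\sum_{j=0}^rd_jW_{t-u_j}+e_t-\alpha.\tag2$$
4. Return $\hat C=\{s\le\hat q(\alpha_U)\}$.

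The level $\alpha_U$ uses only observed data, and $e_U$ indicates miscoverage at time $n+1$. With $r=0$, recursion (2) would be ACI. The extra lags cancel slow variations in the law of the chain to order $r$.

### 4.1 Marginal coverage

**Theorem 4.1.** *Let $\mathcal M$ be one of the three classes. Noise-shaped CP has coverage gap at most $\gamma$ on every chain in $\mathcal M$. The same holds on any other chain that has a stationary law $\pi$ with $\|\nu P^{\lceil n/2\rceil}-\pi\|_{TV}\le\gamma^5$.*

The last case includes all stationary chains and all chains with $t_{\rm mix}\le cn/\ell$. The method uses only scores, so part of the state may be unobserved. The proof also allows $s$ to be fitted on the calibration block.

Periodic hidden Markov models are covered after thinning by $K=\operatorname{lcm}(1,\dots,k)$, with constants depending on $k$. Indeed, following a most likely hidden transition at each step leads to the same hidden state after $K-1$ and $2K-1$ steps. Hence $P^K$ belongs to $\mathcal A_k$ with $\delta=\min(1/2,k^{-2K})$.

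### 4.2 Size of the conformal prediction set

**Theorem 4.2.** *On every chain with finite mixing time and continuous $F$, from any initial law, the size error is at most $C\sqrt{t_{\rm mix}\lambda}$. For $\lambda=32/(\bar\alpha\kappa)$, it is at most $C\sqrt{t_{\rm mix}\Lambda/n}$.*

If the chain does not mix, $C^\star$ is no longer a useful benchmark. We then use the loss $\mathcal L(q,s)=\alpha q+(s-q)_+$. For residual scores and $q\ge0$, $2\mathcal L/\alpha$ is the usual interval score: the length plus $2/\alpha$ times the distance from the response to the interval.

**Proposition 4.3.** *Suppose that $s$ takes values in $[0,1]$, and use $\hat q(\beta)=1-\beta$ for all $\beta$ in step 2. Theorem 4.1 still holds. For every chain it covers, and every $[0,1]$-valued function $q$ of the calibration block,*
$$\mathbb E\,\mathcal L\big(\hat q(\alpha_U),s(Z_{n+1})\big)\le\mathbb E\,\mathcal L\big(q,s(Z_{n+1})\big)+\frac\lambda2+\frac{40}{\lambda\kappa}+\gamma .$$
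*For $\lambda=\kappa^{-1/2}$, the excess is at most $C\sqrt{\Lambda/n}$.*

The comparator may be the true quantile of the test score, the empirical quantile of the block, or the quantile of the metastable region that the block visits.

## 5 Fundamental Limits

Take $\mathcal Z=[0,1]^2$ and $s(x,y)=y$. For $\mathcal A_k$, assume $k_0\le k\le\sqrt{n/\ell}$, where $k_0$ is an absolute constant. For larger $k$, the rate is that of $\mathcal A$, by inclusion.

**Theorem 5.1.** *Let $\tau\ge1$ be an integer with $\tau\Lambda\le c_0n$ and $\gamma\le1/(n\tau)$. There is a stationary chain with $t_{\rm mix}\le\tau$, which is i.i.d. when $\tau=1$, with the following property. Every method whose coverage gap is at most $\gamma$ on $\mathcal M$ has size error at least $c\sqrt{\tau\Lambda/n}$ on this chain.*

Theorems 4.1, 4.2 and 5.1 together give our main result.

**Theorem 5.2 (Optimal trade-off).** *Under the assumptions of Theorem 5.1,*
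$$\inf_{\substack{\text{methods with gap}\\ \le\gamma\text{ on }\mathcal M}}\ \ \sup_{\substack{\text{chains with }t_{\rm mix}\le\tau\\ \text{and continuous }F}}\text{size error}\ \asymp\ \sqrt{\frac{\tau\Lambda}{n}} .$$

**The price of the classical guarantee.** Running the method at level $\alpha-\gamma$ with $\gamma=1/(2n+2)$ gives (1) on all of $\mathcal M$. Conversely, (1) implies a gap at most $1/n$. The middle column below is therefore the optimal size error on i.i.d. data subject to (1).

**The smallest possible gap.** Requiring the size error on i.i.d. data to be below a small fixed constant amounts to $\Lambda\lesssim n$. This gives the last column.

| Class | Size error subject to (1) | Smallest gap |
|---|---|---|
| $\mathcal R_H$, $H$ fixed | $\ln(n)/\sqrt n$ | $\exp(-\Theta(n^{1/2}))$ |
| $\mathcal A$ | $\ln^{3/4}(n)/n^{1/4}$ | $\exp(-\Theta(n^{1/3}))$ |
| $\mathcal A_k$, $k_0\le k\le n^{1/3}$ | $\ln(n)\sqrt{k/n}$ | $\exp(-\Theta(\sqrt{n/k}))$ |

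## 6 Conclusion

For reversible and uniformly aperiodic chains, the mixing time governs how well the stationary oracle set can be learned. It does not limit coverage. The cost of coverage is the separate factor $\sqrt\Lambda$, which no method can avoid.

Our constants are not optimized for practical use, and the method takes an upper bound on $\Lambda$ as input. The lower bound concerns the two-sided gap. The exact cost of one-sided coverage and the optimality of Proposition 4.3 remain open.

## Appendix A: Proofs

### A.1 The filter

Let $G(x)=1-\sum_jd_jx^{u_j}=\sum_iG_ix^i$. Note that $\kappa\ge64$.

**Lemma A.1.** *We have $\sum_jd_j=1$ and $\sum_{j\ge1}|d_j|\le4/\kappa$, so $\sum_i|G_i|\le3$. For complex $|w|\le1$,*
$$|G(e^w)|\le(\kappa r|w|)^r\max(1,|e^w|^{u_r}).$$

*Proof.* The $d_j$ are the Lagrange weights for extrapolating from $u_0,\dots,u_r$ to $0$, so they sum to one. Since $\prod_{i\ge1}(1+1/(\kappa i^2))\le1.1$, for $j\ge1$ we have
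$$|d_j|\le\frac{1.1}{\kappa j^2}\prod_{1\le i\le r,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{1.1}{\kappa j^2}\cdot\frac{2\,r!^2}{(r-j)!(r+j)!}\le\frac{2.2}{\kappa j^2}.$$
Next, $G(e^w)$ is the extrapolation error for the function $u\mapsto e^{wu}$. The Hermite–Genocchi formula bounds it by
$$\frac{\prod_ju_j}{(r+1)!}\,|w|^{r+1}\max(1,|e^w|^{u_r}).$$
Conclude with $\prod_ju_j\le1.1\,\kappa^rr!^2$. ∎

Rewrite (2) as
$$W_t=W_{t-1}+e_t-\alpha+\xi_t,\qquad\xi_t=\sum_{j\ge1}d_j(W_{t-u_j}-W_{t-1}).\tag3$$

**Lemma A.2.** *Put $B=2/\lambda\le n$. On every data sequence, and for either choice of $\hat q$, we have $|W_t|\le B$, $|\xi_t|\le8B/\kappa$ and $|W_t-W_{t-1}|\le1$.*

*Proof.* Suppose that $|W_i|\le B$ for $i<t$. Then $|\xi_t|\le8B/\kappa\le\bar\alpha/2$, so $|W_t-W_{t-1}|\le1$. If $W_{t-1}\ge1/\lambda$, then $\alpha_t<0$, so $e_t=0$ and $W_t\le W_{t-1}$. If $W_{t-1}\le-1/\lambda$, then $\alpha_t>1$, so $e_t=1$ and $W_t\ge W_{t-1}$. Otherwise $|W_t|\le1/\lambda+1\le B$. ∎

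### A.2 Proof of Theorem 4.1

We let $P$ act on complex functions. For $\mathcal R_H$, $\|\cdot\|$ is the $L^p(\pi)$ norm with $p=2+H/\ell$. For the other classes it is the supremum norm. In each case $P$ is a contraction, and
$$|\nu f|\le\gamma^{-1}\|f\|.\tag4$$
For $\mathcal R_H$, this follows from Hölder's inequality and $\|d\nu/d\pi\|_{p/(p-1)}\le\|d\nu/d\pi\|_2^{2/p}\le e^{H/p}\le e^\ell$.

**Lemma A.3.** *There is a constant $C_1\ge1000$ such that $\theta=C_1\Lambda/(\ell n)$ has the following property. If $\|f\|=1$, $|z|\ge1-a$ and $\|(z-P)f\|<a$, then $|\operatorname{Im}z|<\theta$.*

*Proof.* **The class $\mathcal R_H$.** Draw $(Z,Z')\sim\pi(dz)P(z,dz')$, an exchangeable pair. Put
$$\zeta=\mathbb E\big[f(Z')\overline{f(Z)}|f(Z)|^{p-2}\big].$$
Hölder's inequality gives $|z-\zeta|<a$, so $\eta:=1-|\zeta|<2a$.

Write $A=|f(Z)|$, $A'=|f(Z')|$ and $\phi=\arg f(Z')-\arg f(Z)$. Define
$$S=\tfrac12(A^p+A'^p),\quad R=\tfrac12(A'A^{p-1}+AA'^{p-1}),\quad J=\tfrac12(A'A^{p-1}-AA'^{p-1}).$$
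By exchangeability, $\zeta=\mathbb E[R\cos\phi+iJ\sin\phi]$ and $|\zeta|\le\mathbb ER\le\mathbb ES=1$.

We have $J^2\le pR(S-R)$. By symmetry and homogeneity, it suffices to check this for $A=1$ and $A'=x\le1$. There $R\ge x/2$, $S-R=(1-x)(1-x^{p-1})/2$, and $4J^2\le x(1-x^{p-1})^2\le px(1-x)(1-x^{p-1})$.

Let $y=\operatorname{Im}\zeta$. Two applications of Cauchy–Schwarz give
$$y^2\le p\eta\,\mathbb E[R\sin^2\phi],\qquad \mathbb E[R\sin^2\phi]\le1-(\operatorname{Re}\zeta)^2\le2\eta+y^2 .$$
Since $H\le c_0n$, we have $p\eta\le2pa\le1/2$. Hence $|y|\le2\sqrt p\,\eta$, and $|\operatorname{Im}z|\le5\sqrt p\,a\le C\Lambda/(\ell n)$.

**The class $\mathcal A$.** Write $z=|z|e^{i\omega}$ with $|\omega|\le\pi$. Since $1-a\le|z|<1+a$,
$$\|Pf-e^{i\omega}f\|\le2a,\qquad\|P^2f-e^{2i\omega}f\|\le4a.$$
At a point $x$ with $|f(x)|\ge1-a$, it follows that $|e^{-i\omega}Pf(x)+e^{-2i\omega}P^2f(x)|\ge2-8a$. The measures $P(x,\cdot)$ and $P^2(x,\cdot)$ share a component of mass $\delta$. So the same quantity is at most $2(1-\delta)+2\delta\cos(\omega/2)$. Thus
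$$\omega^2\le48a/\delta,\tag5$$
which proves the claim.

**The class $\mathcal A_k$.** It suffices to show $|\omega|\le Cka$. This follows from (5) if $|\omega|\ge1/(8k)$, so assume $0<|\omega|<1/(8k)$.

The function $f_1=Pf$ takes at most $k$ values, with $1/2\le\|f_1\|\le1$ and $\|Pf_1-e^{i\omega}f_1\|\le2a$. Let
$$h(\phi)=\max\big(0,\max_x\operatorname{Re}(e^{i\phi}f_1(x))\big).$$
Then $0\le h\le1$, $\int_0^{2\pi}h\ge1$, and $h(\phi+\omega)\le h(\phi)+2a$. The difference $h(\cdot+\omega)-h$ has integral zero, so its $L^1$ norm is at most $8\pi a$.

Choose an integer multiple $\psi$ of $|\omega|$ in $[1/(16k),1/(8k)]$. As $h$ is the support function of a polygon, it is a sinusoid on each of at most $k+1$ arcs. Outside a set of measure $2(k+1)\psi\le1/2$, therefore,
$$2h(\phi)-h(\phi+\psi)-h(\phi-\psi)=2(1-\cos\psi)h(\phi).$$
Integrating absolute values gives $\psi^2/3\le16\pi a\psi/|\omega|$. Hence $|\omega|\le Cka$. ∎

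Fix $c_1=e^{-10}/(10C_1)$. Then $5\kappa r\theta\le e^{-10}$ and $M-u_r\ge n/10$. Also $\theta\ge10a$, and $\theta$ is small by the choice of $c_0$.

**Lemma A.4.** *For $0\le u\le M$, let $\Phi_u$ be a fixed measurable function of $(Z_{T-m},\dots,Z_{T+2u})$, with $|\Phi_u|\le1$. Put $\Phi_u=0$ for $u<0$. For every chain in Theorem 4.1,*
$$\Big|\mathbb E\Big[\Phi_U-\sum_jd_j\Phi_{U-u_j}\Big]\Big|\le\gamma^4 .$$

*Proof.* Let $\rho=1-a$ and $p_u=\mathbb P[U=u]$. Let $\psi_u(z)$ be the expectation of $\Phi_u$ when the calibration block starts at $z$. By homogeneity, it does not depend on $T$. The quantity to bound is
$$\sum_{u=0}^M\sum_{i\le u}p_uG_i\,\nu P^{n-m-2u}\psi_{u-i}.$$
Group the terms by $v=u-i$. Those with $v>M-u_r$ have $u>n/10$, and together contribute at most $3\rho^{n/10}\le3\gamma^{10}$. Each $v\le M-u_r$ contributes $p_v\,\nu Q_v(P)\psi_v$, where
$$Q_v(z)=z^{n-m-2v}G(\rho z^{-2})$$
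is a polynomial with all exponents in $[n/2,n]$.

For a chain in $\mathcal M$, consider the star-shaped domain
$$\Omega=\{|z|<1-a\}\cup\{|z|<1+1/n,\ |\operatorname{Im}z|<\theta\}.$$
By Lemma A.3 and contractivity, $\|(z-P)f\|\ge\|f\|/n$ for $z\notin\Omega$. The spectrum of $P$ therefore lies in $\Omega$. Otherwise, the outermost spectral point on some ray would lie outside $\Omega$, and boundary points of the spectrum are approximate eigenvalues. It follows that $\|(z-P)^{-1}\|\le n$ on $\partial\Omega$.

On the part of $\partial\Omega$ where $|z|=1-a$, we have $|Q_v|\le3(1-a)^{n/2}\le3\gamma^{50}$. On the rest, $\rho z^{-2}=e^w$ with $|w|\le5\theta$, so Lemma A.1 gives
$$|Q_v|\le(1+1/n)^n(5\kappa r\theta)^r\le3\gamma^{10}.$$
The contour has length at most $4\pi$, so Cauchy's formula gives $\|Q_v(P)\|\le6n\gamma^{10}$. By (4), the total is at most $6\gamma^8+3\gamma^{10}\le\gamma^4$.

In the last case of Theorem 4.1, we have directly $|\nu Q_v(P)\psi_v|\le|G(\rho)|+6\gamma^5\le\gamma^{10}+6\gamma^5$, which also suffices. ∎

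Apply Lemma A.4 to $\Phi_u=W_u/B$. By (2), $|\mathbb Ee_U-\alpha|\le B\gamma^4\le\gamma$. This proves Theorem 4.1. ∎

### A.3 Proof of Theorem 4.2

Write $\tau=t_{\rm mix}$ and condition on $U$. We may assume $\tau\lambda\le1/2$, which implies $\tau\le m$.

Let $\Delta=\|\hat F-F\|_\infty$, where $\hat F$ is the empirical distribution function of the calibration scores. Let $[\beta]$ be the projection of $\beta$ onto $[0,1]$, and put $\mathsf r(\beta)=1-F(\hat q(\beta))$. Then $|\mathsf r(\beta)-[\beta]|\le\Delta$. With $D_t=\alpha-\alpha_t$, the size error is at most $\|D_U\|_2+\|\Delta\|_2$.

**The calibration error.** First suppose that the block is stationary. Let $f=\mathbf 1_E-p$ with $\pi(E)=p$, and put $b_i=2^{1-\lfloor i/\tau\rfloor}$. Splitting $P^j=\pi+(P^j-\pi)$ and using $\pi|f|\le2p$ gives
$$\big|\pi\big(fP^i(fP^j(fP^lf))\big)\big|\le4p^2b_ib_l+2pb_ib_jb_l .$$
Summing over indices, the empirical mean of $f$ has fourth moment at most $C(\tau p/m)^2$ whenever $p\ge\tau/m$.

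Apply this to the events that $F(s(Z))$ lies in a dyadic interval of length $2^{-j}$. The largest deviation at level $j$ has $L^4$ norm at most $C2^{-j/4}\sqrt{\tau/m}$. Sum over levels until $2^{-j}\asymp\sqrt{\tau/m}$, and use monotonicity within the last intervals. This gives $\mathbb E\Delta^2\le C\tau/m$.

The actual block starts after time $n/2$, so its law is within $2^{-\lfloor n/(2\tau)\rfloor}\le C\tau/n$ of the stationary one. Hence $\|\Delta\|_2\le C\sqrt{\tau/n}\le C\sqrt{\tau\lambda}$.

**The feedback loop.** Put $N_t=e_t-[\alpha_t]$. By (3),
$$D_{t+1}=(1-\lambda)D_t+\lambda\big(N_t+[\alpha_t]-\alpha_t+\xi_t\big).$$
Let $D^*=\max_{t\le U}\|D_t\|_2$. Since $|D_t|\le2$,
$$|[\alpha_t]-\alpha_t|\le(|D_t|-\bar\alpha)_+\le(1-\bar\alpha/2)|D_t|.$$
Also $\|\xi_t\|_2\le8D^*/(\kappa\lambda)\le\bar\alpha D^*/4$. Unrolling the recursion gives
$$D^*\le\frac4{\bar\alpha}\max_{t\le U}\Big\|\sum_{i=0}^t\lambda(1-\lambda)^{t-i}N_i\Big\|_2.\tag6$$

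Let $K=\tau\lceil\log_2(1/(\tau\lambda))\rceil$, so that $K\lambda\le C\sqrt{\tau\lambda}$. Set $\alpha_t=\alpha$ for $t<0$, and define
$$\beta_t^\pm=\alpha_{t-K}\pm K\lambda,\qquad \zeta_t^\pm=\mathbf 1\{s(Z_{T+2t})>\hat q(\beta_t^\pm)\}-\mathsf r(\beta_t^\pm).$$
Lemma A.2 gives $\beta_t^-\le\alpha_t\le\beta_t^+$. By monotonicity,
$$\zeta_t^--2K\lambda-\Delta\le N_t\le\zeta_t^++2K\lambda+\Delta.$$

For $0\le i\le t$, condition on the chain up to time $T+2\max(i,t-K)$. This fixes both $\zeta_i^\pm$ and $\hat q(\beta_t^\pm)$, so
$$|\mathbb E\zeta_i^\pm\zeta_t^\pm|\le2^{-\lfloor(t-i)/\tau\rfloor}+\tau\lambda .$$
The weights in (6) are at most $\lambda$ and sum to at most one. The weighted sums of $\zeta^\pm$ therefore have second moment at most $6\tau\lambda$. Thus $D^*\le C\sqrt{\tau\lambda}$. ∎

### A.4 Proof of Proposition 4.3

Lemmas A.2 and A.4 apply, so coverage is unchanged. Let $\epsilon=e_U-\alpha$. By convexity, the excess loss is at most
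$$-\epsilon\,(\hat q(\alpha_U)-q)=-\epsilon(1-\alpha-q)-\lambda\epsilon W_{U-1}.$$
Lemma A.4 with $\Phi_u=(1-\alpha-q)W_u/B$ bounds the mean of the first term by $B\gamma^4$. Squaring (3) and using Lemma A.2 gives
$$-\lambda\epsilon W_{U-1}\le\tfrac\lambda2(W_{U-1}^2-W_U^2)+\tfrac\lambda2+8\lambda B^2/\kappa .$$
Lemma A.4 with $\Phi_u=W_u^2/B^2$, together with Lemma A.1, gives $|\mathbb E[W_U^2-W_{U-1}^2]|\le B^2(4/\kappa+\gamma^4)$. The total is at most $\lambda/2+40/(\lambda\kappa)+2B\gamma^4$. ∎

### A.5 Proof of Theorem 5.1

We associate a polynomial $g$ with an arbitrary method. A small size error forces $g$ to be close to $1$ inside the unit disc. Coverage forces it to be exponentially small on an arc. We then show that these requirements conflict.

**Step 1: the linear response of a method.** Let $N=n+1$, $w=\min(1,2/\tau)$ and $\varphi=w\alpha(1-\alpha)$. Put $\epsilon_0=c/\sqrt{n\tau}\le c/\tau$, with $c$ small. For $v\in[-\epsilon_0,\epsilon_0]^N$, define a binary chain by $\mathbb P[b_1=1]=\alpha+v_1$ and transition probabilities
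$$K_t(0,1)=\frac{\varphi+(v_{t+1}-v_t)/2}{1-\alpha-v_t},\qquad K_t(1,0)=\frac{\varphi-(v_{t+1}-v_t)/2}{\alpha+v_t}.$$
By induction, $\mathbb P[b_t=1]=\alpha+v_t$.

Given $b$, draw all $X_t,Y_t$ independently. Take $X_t$ uniform on $[0,1]$. Take $Y_t$ uniform on $(1-\alpha,1]$ if $b_t=1$, and uniform on $[0,1-\alpha]$ otherwise. Call this law $\mathbb P_v$.

Under $\mathbb P_0$, the bit is resampled with probability $w$ at each step. Thus $Z$ is a stationary Markov chain with uniform $\pi$ and $t_{\rm mix}\le\tau$. This is the chain in the theorem. Let $\sigma$ be the size error of the method on it.

Put $\Xi=\mathbb P[Z_N\notin\hat C\mid b]-b_N$, which does not depend on $v$. Given $b$, the point $Z_N$ is independent of $\hat C$ and has density at most $1/\bar\alpha$. Moreover $b_N=\mathbf 1\{Z_N\notin C^\star\}$. So $|\Xi|\le1$ and $\mathbb E_0\Xi^2\le\sigma^2/\bar\alpha^2$. If $\mathsf L_v$ is the likelihood ratio of the bits, then
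$$\Gamma(v):=\mathbb P_v[Z_N\notin\hat C]-\alpha=v_N+\mathbb E_0[\mathsf L_v\Xi].$$

The ratio $\mathsf L_v$ is rational in $v$, so it extends to complex $v$ with $\|v\|_\infty\le\epsilon_0$. It is a product of factors with conditional mean one. The transition probabilities at $v=0$ are at least $w\bar\alpha$, and they change by $O(w|v_t|+|v_{t+1}-v_t|)$. Multiplying conditional second moments gives
$$\mathbb E_0|\mathsf L_v-1|^2\le e^{CI(v)}-1,\qquad I(v)=|v_1|^2+\tau^{-1}\sum_t|v_t|^2+\tau\sum_t|v_{t+1}-v_t|^2 .$$
In particular, $\Gamma$ is analytic and bounded by $C$ on $\|v\|_\infty\le\epsilon_0$.

Define the real polynomial
$$g(x)=\sum_{j=0}^n\frac{\partial\Gamma}{\partial v_{N-j}}(0)\,x^j .$$
It is the derivative of $\Gamma$ in the direction $v_{N-j}=x^j$. Cauchy's estimate and the Cauchy–Schwarz inequality give, respectively,
$$|g(x)|\le Cn\max(1,|x|)^n,\tag7$$
$$|g(x)-1|^2\le C\sigma^2\Big(1+\frac{\tau^{-1}+\tau|1-x|^2}{1-|x|^2}\Big)\qquad(|x|<1).\tag8$$

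**Step 2: hiding a Markov chain in the data.** Let $(h_t)$ be a finite Markov chain and $f$ a real function with $|f|\le1$. For real $|\epsilon|\le\epsilon_0$, use $v_t=\epsilon f(h_t)$ in Step 1. Then $(h_t,b_t)$ is a homogeneous Markov chain with two further properties.

- If $h$ is reversible with respect to $\pi_0$, then $(h,b)$ is reversible with respect to $\pi_0(h)\operatorname{Ber}(\alpha+\epsilon f(h))(b)$. Indeed, exchanging $v_t$ and $v_{t+1}$ transposes the joint law of $(b_t,b_{t+1})$. The initial density is that of $h$.
- If $h$ has holding probability at least $0.95$, then $(h,b)$ satisfies the condition defining $\mathcal A$. With $h$ frozen, the bit kernel is $K=(1-w')I+w'\Pi$, where $\Pi$ resamples the bit and $0<w'\le1.1$. So $K-K^2=w'(1-w')(I-\Pi)$. The one-step and two-step laws of $(h,b)$ therefore differ by at most $1/4+0.15<1/2$.

To make the observed process Markov, split $[0,1]$ into many equal cells. Distribute them at random, equally among the states of $h$, and draw $X_t$ uniformly from the cells of $h_t$. For each assignment, $Z_t$ determines $(h_t,b_t)$. So $Z$ is a Markov chain with the same two properties, and its kernel has at most twice as many distinct rows as $h$ has states.

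Now average over assignments and let the number of cells tend to infinity. The probability of using a cell twice vanishes. Given no repetition, the cells used form a uniform tuple of distinct cells. Hence the covariates converge in total variation to uniform variables that are independent of each other and of $(h,Y)$. Whenever these chains lie in $\mathcal M$, we conclude that
$$\big|\mathbb E\,\Gamma\big(\epsilon f(h_1),\dots,\epsilon f(h_N)\big)\big|\le\gamma .\tag9$$

Suppose only that (9) holds with $5\gamma^{0.9}$ on the right, for all real $|\epsilon|\le\epsilon_0$. The expectation is analytic in $\epsilon$ and bounded by $C$ on the complex disc $|\epsilon|\le\epsilon_0$. A central difference at $\epsilon=\gamma^{0.3}\epsilon_0$ bounds its derivative at zero by $C\gamma^{0.6}/\epsilon_0$. Since $\gamma\le1/(n\tau)$, this is at most $C\gamma^{0.1}$.

Apply this to the real and imaginary parts of a complex $f$ with $|f|\le1$. We obtain
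$$\mathbb Ef(h_t)=z^{t-1}\text{ for all }t\quad\Longrightarrow\quad|z^ng(1/z)|\le C\gamma^{0.1}.\tag{10}$$

**Step 3: $g$ is small on an arc.** Let $\eta$ be a small absolute constant, fixed in Step 4. We claim that there are $\vartheta=c_2\Lambda/(\ell n)$, with a constant $c_2\in(0,1)$, and $0<a'\le\min(\eta\vartheta,\ell/(40n))$, such that
$$|g(e^{a'+i\psi})|\le\gamma^{1/20}\qquad(|\psi|\le\vartheta).\tag{11}$$
By (10) and conjugation, it suffices to realize $z=e^{-a'+i\psi}$ for each $\psi\in[0,\vartheta]$.

Take $h_t=(S_t,\varsigma_t)$, where $S$ is a random walk started at $0$. The independent sign $\varsigma$ starts at $1$ and flips with probability $(1-\mu)/2$, where $\mu\in[e^{-a'},1]$. Use $f=\varsigma e^{i\phi S}$. Then $z=\mu z_0$, where $z_0$ is the characteristic function of one step at $\phi$. It is enough to obtain every argument in $[0,\vartheta]$ with $|z_0|\ge e^{-a'}$.

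*The class $\mathcal A_k$.* Let $a'=\ell/(40n)$. Let $S$ move forward with probability $p$ on a cycle of length $k'=\lfloor k/4\rfloor$, and take $\phi=2\pi/k'$. Then $z_0=1-p+pe^{i\phi}$. For $0\le p\le a'/\phi^2$, we have $|z_0|\ge1-a'/2\ge e^{-a'}$.

At the largest $p$, the argument is at least $p\sin\phi\ge a'k/60=:\vartheta$. Continuity gives the smaller arguments. Since $k^2\le n/\ell$, the holding probability exceeds $0.95$, so (9) applies. Finally, $a'\le\eta\vartheta$ if $k_0$ is large.

*The classes $\mathcal R_H$ and $\mathcal A$.* For $\mathcal A$, set $H=n$. Put
$$J=\lceil(H+\ell)/20\rceil,\qquad p=e^{-26}(H+\ell)/n.$$
Let $S$ step up with probability $2p$ and down with probability $p$. First suppress the moves that leave $\{-J,\dots,J\}$. Then $h$ is reversible with $\pi_0(S,\varsigma)\propto2^S$, and its holding probability exceeds $0.95$. Its initial law $\nu_0$ has density at most $2^{J+2}\le e^{H+\ell/10}$.

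With $\chi=\gamma^{0.1}/2$, the mixture $(1-\chi)\pi_0+\chi\nu_0$ has density at most $1+e^H/2\le e^H$. So (9) holds for both this mixture and $\pi_0$. By linearity in the initial law, it holds for $\nu_0$ with bound $4\gamma^{0.9}$.

The walk attempts $J$ or more moves with probability at most $(3epn/J)^J\le e^{-20J}\le\gamma$. Hence (9) holds for the unrestricted walk with bound $5\gamma^{0.9}$, and (10) applies to it. For this walk,
$$z_0=1-3p(1-\cos\phi)+ip\sin\phi .$$
Take $a'=\varepsilon\ell/n$, with $\varepsilon$ a small constant. For $0\le\phi\le\sqrt{a'/(3p)}\le1$, we have $|z_0|\ge1-a'/2$. The argument reaches at least
$$\sqrt{a'p/12}\ \ge\ \sqrt{\varepsilon e^{-26}/12}\;\Lambda/(\ell n)=:\vartheta .$$
Since $\Lambda\ge\ell^2$, we have $a'/\vartheta=O(\sqrt\varepsilon)$, which is at most $\eta$ for small $\varepsilon$. This proves (11).

**Step 4: the conflict.** On the disc $|x|\le e^{a'}$, (7) gives $|g|\le\gamma^{-2}$. Let $d=\eta\vartheta$ and
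$$\mathcal D=\{x:|x-(1-2d)|\le d\}.$$
For $x\in\mathcal D$, we have $|xe^{-a'}-1|\le4d$. By the Poisson formula, the complement of the arc in (11) has harmonic measure $O(d/\vartheta)=O(\eta)$ at $x$. Fix $\eta$ so that this is at most $1/100$. Subharmonicity of $\ln|g|$ then gives
$$|g|\le e^{-\ell/40}\quad\text{on }\mathcal D.\tag{12}$$

Let $L=A/(\ell d)$, where $A\ge2$ is a constant chosen below. Then $L\asymp n/\Lambda$ and $L\ge2\tau$. If $\sigma^2>\tau/L$, the theorem follows, so assume $\sigma^2\le\tau/L$.

For $|y|<1$, put $x=1-(1-y)/L$. Then $1-|x|^2\ge|1-y|^2/(2L)$, and (8) yields
$$|1-y|^2\,|g(x)-1|^2\le C\sigma^2L/\tau .\tag{13}$$
Thus $\Psi(y)=(1-y)g(x)$ is bounded on the unit disc by a constant $C_2\ge1$ that does not depend on $A$.

The set $\mathcal D$ corresponds to the disc $|y-y_0|\le d'$, where $d'=A/\ell\le1/4$ and $y_0=1-2d'$. There $|\Psi|\le e^{-\ell/40}$, by (12). The function
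$$\ln\left|\frac{1-y_0y}{y-y_0}\right|$$
is harmonic between the two circles. It vanishes on $|y|=1$, is at most $\ln5$ on $|y-y_0|=d'$, and is at least $2d'$ at $y=0$. The maximum principle gives
$$|g(1-1/L)|=|\Psi(0)|\le C_2\exp\Big(-\frac{A}{20\ln5}\Big).$$
Choose $A$ so that the right side is at most $1/2$. Then (13) at $y=0$ gives $\sigma^2\ge c\tau/L\ge c'\tau\Lambda/n$. ∎
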